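\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\eps}{\varepsilon}
\newcommand{\DCE}{\mathsf D_{Y|X}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\hs}[1]{\lVert#1\rVert_{\rm HS}}
\newcommand{\ip}[1]{\langle#1\rangle}

\title{Second-Order Stationarity and Global Convergence\\ for Neural Conditional Probability}
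\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neural Conditional Probability (NCP) learns the rank-$d$ truncated SVD of a conditional expectation operator through a nonconvex loss with an orthonormality penalty. Its consistency theorem identifies the global minimizers when the operator is compact and has a spectral gap. We extend this theorem to all approximate second-order stationary points and to arbitrary joint distributions. Such a point either nearly minimizes the loss or nearly reproduces the entire operator. The second alternative requires a nearly rank-deficient operator, and it disappears above the sharp penalty weight $1/2$. Our bounds involve neither a spectral gap nor the ambient dimension, and the resulting rates for the excess loss are optimal. In particular, if the operator has rank at least $d$, there are no spurious local minima for any penalty weight. We then show that, on finite-dimensional feature spaces and with a small weight decay, gradient descent followed by whitening recovers exact singular functions from almost every initialization. A perturbed variant reaches any prescribed accuracy in polynomially many steps.
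\end{abstract}

\section{Introduction}

This paper concerns the optimization problem behind the operator approach to conditional distributions. Given random variables $X$ and $Y$, the operator $f\mapsto\EE[f(Y)\,|\,X=\cdot\,]$ encodes all conditional probabilities, moments and quantiles. A single low-rank model of it can therefore serve many tasks in uncertainty quantification. The NCP method of \citet{kostic} learns such a model with two embeddings and $d$ trainable singular values. Its loss $\cL_\gamma=\cL+\gamma\cR$ combines a least squares term and an orthonormality penalty.

The main result on this loss \citep[Theorem 1]{kostic} assumes that the operator is compact, with nontrivial singular values $\sigma_i^\star$. It states that $\cL_\gamma\ge-\sum_{i\le d}\sigma_i^{\star2}$ and that, when $\gamma>0$ and $\sigma^\star_d>\sigma^\star_{d+1}$, equality characterizes the leading singular triplets. However, a local optimization method only provides a point where the gradient is small and the Hessian is almost positive semidefinite. The theorem does not apply to such points, and the accompanying statistical bounds contain a training error that is left unbounded.

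{\bf Contributions~~} We prove a quantitative consistency theorem for these points, without compactness, absolute continuity or a spectral gap. Let $\eps$ be the stationarity tolerance, let $s_{\min}$ be the smallest of the model's trainable singular values, and set $\eta=\eps/s_{\min}$. Up to factors polynomial in $d$, $\gamma$ and $1/\gamma$, we show that:
\begin{itemize}
\item[(a)] either the excess loss is $O(\eta)$, or the model matches the whole operator within $O(\eta^{1/4})$, the $d$-th singular value is $O(\eta^{1/4})$, and $\gamma\le\frac12+O(\sqrt\eta)$;
\item[(b)] the rates $\eta$ and $\eta^{1/4}$ and the threshold $\frac12$ cannot be improved;
\item[(c)] a weight decay on $d$ scalar parameters removes the dependence on $s_{\min}$ and yields global convergence of gradient descent over fixed feature spaces.
\end{itemize}

{\bf Paper organization~~} Section \ref{sec:related} discusses earlier work. Section \ref{sec:main} sets up the loss and states the main theorem, and Section \ref{sec:train} applies it to training. Consequences for inference appear in Section \ref{sec:inf}, and examples showing sharpness in Section \ref{sec:ex}. All proofs are in the appendix.

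\section{Related works}\label{sec:related}

The term $\cL$ is a centered form of the spectral contrastive loss \citep{haochen}. Its global minimizers are described by the Eckart--Young--Mirsky theorem, on which the result of \citet{kostic} rests. The penalized loss has since been adapted to conditional independence testing by \citet{frohlich}, whose guarantees are again expressed through a representation error.

Local minima are well understood for models with two factors $UV^*$, starting with \citet{baldi}. \citet{ge} and \citet{zhu} prove strict saddle properties for matrices under a balancing penalty, with constants depending on the spectrum of the target. \citet{levin23} relate approximate second-order critical points of such factorizations to approximate stationarity on bounded-rank matrices. For canonical correlation analysis (CCA), \citet{chapman} exclude spurious local minima of an Eckart--Young loss and transfer this property to networks through their last layer. The closest work for conditional expectation operators is \citet{ramos}. For a Hilbert--Schmidt operator and the unpenalized two-factor loss, they prove that every nondegenerate local minimum is global. They also give a rate to block stationarity for a functional Newton method, assuming that its iterates remain nondegenerate.

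Models of the form $U\diag(s)V^*$ behave differently. Even with exactly orthonormal $U$ and $V$, this parametrization preserves local minima for general costs only where the $|s_i|$ are nonzero and distinct \citep[Proposition 2.10]{levin25}. In NCP, moreover, the $s_i$ are confined to $(0,1]$, and orthonormality is only penalized, so the features may collapse. Section \ref{sec:ex} shows that spurious local minima can then occur.

\section{Operator approach to the loss landscape}\label{sec:main}

Let $(X,Y)$ have an arbitrary joint law with marginals $\mu$ and $\nu$. The deflated conditional expectation operator $\DCE\colon L^2_\nu\to L^2_\mu$ is defined by $\ip{f,\DCE g}={\rm Cov}[f(X),g(Y)]$, and has norm at most one. It need not be compact, even if the joint law has a density with respect to $\mu\times\nu$: take $X=Y$ with countably infinite support. We thus define the singular values of a bounded operator $T$ by
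\[
\sigma_i(T):=\inf\{\norm{T-F}:\operatorname{rank}F<i\},
\]
which is the usual notion when $T$ is compact, and set $\sigma_i^\star:=\sigma_i(\DCE)$. We write $\norm{\cdot}$ for operator and Hilbert space norms, $|\cdot|$ for the Euclidean norm, and $a\otimes b$ for the operator $g\mapsto\ip{b,g}a$. If $F$ has finite rank, $\ip{F,T}:=\tr(F^*T)$.

\noindent{\bf Feature model~~} Fix $d\ge1$, $\gamma>0$, and closed subspaces $\cH\subset L^2_\mu$ and $\cK\subset L^2_\nu$ of centered functions, each of dimension at least $d$. Let $D\colon\cK\to\cH$ be the compression of $\DCE$ to these spaces, and $\sigma_i:=\sigma_i(D)$. Taking all centered functions gives $\sigma_i=\sigma_i^\star$. Taking the spans of the centered last hidden layers of two networks gives the problem faced by their output layers.

The features are $u_i^\theta=u_i+m_i$ and $v_i^\theta=v_i+n_i$, with $u_i\in\cH$, $v_i\in\cK$ and means $m,n\in\R^d$. As in NCP, the singular values are parametrized as $s_i=e^{-w_i^2}$. Let $U\colon\R^d\to\cH$ and $V\colon\R^d\to\cK$ have columns $u_i$ and $v_i$. The parameter $\theta=(U,V,m,n,w)$ ranges over the Hilbert space $\Theta=\cH^d\times\cK^d\times\R^{3d}$. We put
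\[
S:=\diag(s_1,\dots,s_d),\qquad M:=USV^*,\qquad s_{\min}:=\min_is_i .
\]
In this notation the loss of \citet{kostic} is $\cL_\gamma=\cL+\gamma\cR$, where
\begin{align*}
\cL(\theta)&=\hs{M}^2-2\ip{M,D},\\
\cR(\theta)&=\hs{U^*U+mm^\top-I}^2+\hs{V^*V+nn^\top-I}^2+2|m|^2+2|n|^2 .
\end{align*}
Their description of the global minimizers extends readily to this setting.

\begin{lemma}[Global minimizers]\label{lem:global}
We have $\inf\cL_\gamma=\inf\cL=-\sum_{i\le d}\sigma_i^2$. A point minimizes $\cL_\gamma$ if and only if $m=n=0$, the systems $(u_i)$ and $(v_i)$ are orthonormal, $Dv_i=s_iu_i$ and $D^*u_i=s_iv_i$ for all $i$, and $(s_i)$ is a permutation of $(\sigma_1,\dots,\sigma_d)$.
\end{lemma}

We call such $(s_i,u_i,v_i)_{i\le d}$ \emph{leading singular triplets} of $D$. The excess losses with and without the penalty are
\[
\Delta_\gamma(\theta):=\cL_\gamma(\theta)+\textstyle\sum_{i\le d}\sigma_i^2,\qquad
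\Delta_0(\theta):=\cL(\theta)+\sum_{i\le d}\sigma_i^2 .
\]

\begin{definition}
A point $\theta$ is $\eps$-stationary for a function $f$ if $\norm{\nabla f(\theta)}\le\eps$ and $\nabla^2f(\theta)\succeq-\eps I$.
\end{definition}

Every local minimum is $0$-stationary. In all statements below, $C:=(d+\gamma+\gamma^{-1})^c$ for a large enough absolute constant $c$. In particular, $C$ does not depend on the joint law or on the feature spaces. Our main result is the following.

\begin{theorem}\label{thm:main}
Let $\theta$ be $\eps$-stationary for $\cL_\gamma$, with $0\le\eps\le1$, and let $\eta:=\eps/s_{\min}$. Then at least one of the following holds:
\begin{itemize}
\item[(i)] $\Delta_\gamma(\theta)\le C\eta$;
\item[(ii)] $\norm{D-M}+\sigma_d\le C\eta^{1/4}$ and $\gamma\le\frac12+C\sqrt\eta$.
\end{itemize}
In both cases, with $\lambda:=\max\{\sigma_d^4,\,(\gamma-\frac12)_+^2\}$,
\begin{equation}\label{eq:main}
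\Delta_0(\theta)\le C\sqrt\eta\qquad\text{and}\qquad\lambda\,\Delta_\gamma(\theta)\le C\eta .
\end{equation}
In particular, if $\sigma_d>0$, then for every $\gamma>0$ each $0$-stationary point is a global minimizer and consists of leading singular triplets of $D$.
\end{theorem}

Appendix \ref{app:main} contains the proof. Its central step shows that $U^*U$ and $V^*V$ are close to orthogonal projections. If both are close to the identity, we obtain (i). Otherwise some feature has collapsed, and we show that any sizeable residual $D-M$ would then produce negative curvature.

\noindent{\bf Comparison to previous results~~} The hypothesis $\sigma^\star_d>\sigma^\star_{d+1}$ of \citet{kostic} implies $\sigma_d^\star>0$. Hence, on the full centered spaces, Theorem \ref{thm:main} with $\eps=0$ reaches their conclusion from second-order stationarity in place of global optimality. Unlike the landscape result of \citet{ramos}, it treats the penalized three-factor loss, allows degenerate features and non-compact operators, and covers $\eps>0$. The last point is essential without compactness, since minimizers may then fail to exist.

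\section{Training by gradient descent}\label{sec:train}

The factor $1/s_{\min}$ reflects plateaus of the loss on which some $|w_i|$ is large. They can be removed by a weight decay on $w$, which acts as a logarithmic barrier because $|w|^2=\sum_i\log(1/s_i)$. For $\kappa\in(0,1)$ define
\[
\cL_{\gamma,\kappa}:=\cL_\gamma+\kappa|w|^2,\qquad
\Phi:=\log(1+d+\cL_{\gamma,\kappa}),\qquad
\eta_\kappa:=\sqrt{\kappa\log(1/\kappa)} .
\]
Algorithm \ref{alg} is gradient descent on $\Phi$, so the logarithm only rescales the step size. It ends with the whitening step of \citet{kostic}, which computes the SVD of the compression of $D$ to the learned spans.

\begin{algorithm}[h]
\caption{Gradient descent with weight decay and whitening}\label{alg}
\begin{algorithmic}
\REQUIRE initial point $\theta_0$, step size $\tau$, weight decay $\kappa$
\FOR{$k=0,1,2,\dots$}
\STATE $\theta_{k+1}\gets\theta_k-\tau\,\nabla\cL_{\gamma,\kappa}(\theta_k)\,/\,(1+d+\cL_{\gamma,\kappa}(\theta_k))$
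\ENDFOR
\STATE At the limit point, let $\Pi_u,\Pi_v$ be the orthogonal projections onto $\ran U$ and $\ran V$
\RETURN the SVD of $\Pi_uD\Pi_v$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:gd}
Assume that $\max\{\dim\cH,\dim\cK\}>d$ and $0<\kappa\le1/C$.
\begin{itemize}
\item[(a)] Every $(\kappa/C)$-stationary point of $\cL_{\gamma,\kappa}$ has $s_{\min}\ge\sqrt\kappa/C$, and satisfies the alternative (i)--(ii) and the bounds \eqref{eq:main} with $\eta_\kappa$ in place of $\eta$.
\item[(b)] Let $\dim\Theta<\infty$ and $0<\tau\le1/C$. For Lebesgue-almost every $\theta_0$, the iterates of Algorithm \ref{alg} converge to a $0$-stationary point of $\cL_{\gamma,\kappa}$. If $\eta_\kappa\le\sigma_d^4/C$, the output then consists exactly of leading singular triplets of $D$.
\item[(c)] Let $\dim\Theta<\infty$, $\norm{\theta_0}\le2d$ and $p\in(0,1)$. With probability at least $1-p$, the perturbed gradient descent of \citet{jin}, applied to $\Phi$ with suitable parameters, returns a point satisfying the conclusions of (a) within $C\kappa^{-4}\log^4(\dim\Theta/(\kappa p))$ iterations.
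\end{itemize}
\end{theorem}

By \eqref{eq:main}, part (c) makes $\Delta_0$ arbitrarily small in polynomially many steps, uniformly over all joint laws. The same holds for $\Delta_\gamma$ when $\gamma\ge1$.

\noindent{\bf Practical considerations~~} Gradients are taken in the $L^2$ geometry, which for an output layer means that its inputs have been whitened. Since the joint law is arbitrary, both theorems apply to the empirical distribution, that is, to the full-batch loss with plug-in covariances. \citet{kostic} recommend a large $d$ and $\gamma\in\{10^{-2},10^{-3}\}$. In this regime Theorem \ref{thm:main} leaves room for collapsed features, but only when the operator is already well fitted.

\section{Guarantees for inference}\label{sec:inf}

For events $A$ and $B$ with $\PP[X\in A]>0$, the model predicts
\[
p_\theta(B\,|\,A):=\PP[Y\in B]+\ip{\mathbf 1_A,M\mathbf 1_B}/\PP[X\in A],
\]
where $M$ is extended by zero on $\cK^\perp$. Let $\mathcal A:=\sum_{i\le d}(\sigma_i^{\star2}-\sigma_i^2)\ge0$, which vanishes on the full centered spaces. When $\DCE$ is compact, let $D_d=\sum_{i\le d}\sigma_i^\star u_i^\star\otimes v_i^\star$ be its truncated SVD. If $U_\theta,V_\theta$ have the uncentered features as columns, the training error in Theorem 2 of \citet{kostic} is
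\[
\mathcal E_\theta:=\max\{\norm{D_d-U_\theta SV_\theta^*},\ \norm{U_\theta^*U_\theta-I},\ \norm{V_\theta^*V_\theta-I},\ |m|,\ |n|\}.
\]

\begin{corollary}\label{cor}
Under the assumptions of Theorem \ref{thm:main}, simultaneously for all such $A$ and $B$,
\begin{equation}\label{eq:prob}
\big|\PP[Y\in B\,|\,X\in A]-p_\theta(B\,|\,A)\big|\le\big(\sigma_{d+1}^{\star2}+\mathcal A+C\sqrt\eta\,\big)^{1/2}\sqrt{\frac{\PP[Y\in B]}{\PP[X\in A]}} .
\end{equation}
If $\gamma\ge1$, then $\sqrt\eta$ may be replaced by $\eta$. If $\DCE$ is compact, then
\[
\mathcal A\le2\sum_{i\le d}\sigma_i^{\star2}\big[\dist^2(u_i^\star,\cH)+\dist^2(v_i^\star,\cK)\big].
\]
If moreover $\sigma_d^\star>\sigma_{d+1}^\star$ and $\lambda>0$, then
$\mathcal E_\theta^2\le C\,(\mathcal A+\eta/\lambda)\,\sigma_d^\star/(\sigma_d^\star-\sigma_{d+1}^\star)$.
\end{corollary}

\begin{remark}\label{rem:net}
Consider two networks with affine output layers and a free parameter $w$, at a local minimum of $\cL_\gamma$ over all weights. Following \citet{chapman}, freeze the hidden layers, and let $\cH,\cK$ be spanned by the centered last hidden units. The output weights map linearly onto $(U,V,m,n)$, so the point is $0$-stationary in $\Theta$. If $\sigma_d>0$, the learned features are therefore exactly centered and orthonormal, however small $\gamma$ is, and Corollary \ref{cor} holds with $\eta=0$. The networks need not be able to represent the true singular functions.
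\end{remark}

\noindent{\bf Discussion~~} When $\mathcal A=\eta=0$, inequality \eqref{eq:prob} is the bound that \citet[Lemma 1]{kostic} prove for the exact truncated SVD. A gap enters only in $\mathcal E_\theta$, which measures the distance to one particular truncation. It is not needed for accurate conditional probabilities.

\section{Examples}\label{sec:ex}

The following constructions delimit what can be improved in Theorems \ref{thm:main} and \ref{thm:gd}.

\begin{proposition}\label{prop}
Each of the following occurs for suitable joint laws and feature spaces.
\begin{itemize}
\item[(a)] For $d=1$, any $\gamma>0$ and any $s\in(0,\frac12)$: $\sigma_1=\frac12$, and there is an $\eps$-stationary point with $s_{\min}=s$, $\eps=s(1-2s)$ and $\Delta_0\ge\eta/4$.
\item[(b)] For $d=1$ and any $\gamma\le\frac12$: there is a $0$-stationary point with $\Delta_\gamma=\gamma$. It is a local minimum if $\gamma<\frac12$.
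\item[(c)] For $d=3$ and any fixed $\gamma<\frac12$: there is a family of laws and $\eps$-stationary points, with $s_{\min}$ fixed and $\eps\to0$, along which
\[
\norm{D-M}\asymp\sigma_d\asymp\eta^{1/4},\qquad\Delta_0\asymp\sqrt\eta,\qquad\Delta_\gamma\asymp1 .
\]
\item[(d)] For $\dim\cH=\dim\cK=d=1$, any $\gamma>0$ and all small $\kappa$: $\cL_{\gamma,\kappa}$ has a local minimum with $\Delta_0\ge\frac14$.
\end{itemize}
\end{proposition}

Letting $s\to\frac12$ and $s\to0$ in (a) shows that the powers of $\eps$ and $s_{\min}$ in alternative (i) are optimal. Part (b) shows that the threshold $\frac12$ is exact. Part (c) shows that the exponent $\frac14$ in (ii), and the terms $\sqrt\eta$ and $\sigma_d^4$ in \eqref{eq:main}, are optimal. By (d), the dimension condition in Theorem \ref{thm:gd} cannot be dropped.

\section{Conclusion}

We extended the consistency theorem of NCP from global minimizers to approximate second-order stationary points, for every joint law and with optimal rates. This bounds the training error left open in the original analysis and, with a small weight decay, gives global convergence of gradient descent. The convergence theorem concerns exact gradients on fixed feature spaces. For trained hidden layers, Remark \ref{rem:net} reduces the quality of a local minimum to $\mathcal A$, but we do not prove that training makes $\mathcal A$ small. We have also not studied sampling error, nor optimized the dependence on $d$, $\gamma$ and $\gamma-\frac12$.

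\appendix
\section*{Supplemental material}

\begin{itemize}
\item Appendix \ref{app:back} collects conventions and the published results that we use.
\item Appendix \ref{app:proofs} proves the statements in the order in which they appear.
\end{itemize}

\section{Conventions and background}\label{app:back}

We write $a\lesssim b$ if $a\le(d+\gamma+\gamma^{-1})^cb$ for some absolute constant $c$. This is a one-sided bound. The symbol $O(b)$ denotes a scalar, vector or operator whose norm is $\lesssim b$. For operators of rank at most $2d$, the operator, Hilbert--Schmidt and trace norms are interchangeable in this notation. A quantity is \emph{small} if it is at most $(d+\gamma+\gamma^{-1})^{-c}$ for a large enough absolute $c$.

\subsection{A reminder on singular values}

The numbers $\sigma_i(T)$ are $1$-Lipschitz in operator norm and do not increase when $T$ is multiplied by a contraction. Their squares list the eigenvalues of $T^*T$ above its essential spectrum, followed, if these run out, by the top of the essential spectrum repeated \citep[Chapter II]{gk}. By the spectral theorem, there are thus orthonormal $y_1,\dots,y_d\in\cK$ with $\sum_i\norm{Dy_i}^2$ arbitrarily close to $\sum_{i\le d}\sigma_i^2$.

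Let $F$ have rank at most $k$, and let $\Pi,\Pi'$ project onto $\ran F$ and $\ran F^*$. Then
\begin{equation}\label{eq:ey}
Q_T(F):=\hs F^2-2\ip{F,T}=\hs{F-\Pi T\Pi'}^2-\hs{\Pi T\Pi'}^2\ge-\textstyle\sum_{i\le k}\sigma_i(T)^2 .
\end{equation}

\subsection{A reminder on gradient descent}\label{app:gd}

Let $f\colon\R^q\to[0,\infty)$ have $\ell$-Lipschitz gradient and Hessian.
\begin{itemize}
\item[(G1)] If $f$ is real analytic and coercive, gradient descent with a constant step in $(0,1/\ell)$ converges to a critical point. This follows from the descent lemma and \citet[Theorem 3.2]{absil}.
\item[(G2)] For such a step, the initial points from which it converges to a critical point with a negative Hessian eigenvalue form a null set \citep{lee}.
\item[(G3)] Let $0<\epsilon\le\ell$ and $f_0\ge f(x_0)$. With probability at least $1-p$, perturbed gradient descent returns $x$ with $\norm{\nabla f(x)}\le\epsilon$ and $\nabla^2f(x)\succeq-\sqrt{\ell\epsilon}\,I$. The number of iterations is at most an absolute constant times $\ell f_0\epsilon^{-2}\log^4(q\ell f_0/(\epsilon^2p))$ \citep[Algorithm 2 and Theorem 3]{jin}.
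\end{itemize}
In (G3) we also have $f(x)\le f(x_0)$. Indeed, gradient steps do not increase $f$. After a perturbation phase the algorithm continues only if $f$ has fallen below its value before the perturbation, and otherwise it returns the unperturbed point.

\section{Proofs of the results}\label{app:proofs}

\subsection{Proof of Lemma \ref{lem:global}}

Since $\cL=Q_D(M)$ and $\cR\ge0$, the lower bound is \eqref{eq:ey}. For orthonormal $y_1,\dots,y_d$, the operator $F=\sum_iDy_i\otimes y_i$ has $Q_D(F)=-\sum_i\norm{Dy_i}^2$. Its singular values lie in $[0,1]$, so its SVD exhibits it as a limit of models $M$ with $\cR=0$. This identifies both infima.

At a minimizer, $\cR=0$, and equality in \eqref{eq:ey} gives $M=\Pi_uD\Pi_v$ and $\hs M^2=\sum_{i\le d}\sigma_i^2$. This sum also bounds $\hs{D\Pi_v}^2$ and $\hs{\Pi_uD}^2$, so $D\Pi_v=\Pi_uD=M$ by Pythagoras' theorem. Hence $Dv_i=s_iu_i$ and $D^*u_i=s_iv_i$. Finally, the inequalities $\sigma_i(M)\le\sigma_i$, $i\le d$, must all be equalities. The converse follows by substitution. \qed

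\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

Define
\[
E:=M-D,\quad N:=U^*EV,\quad G_u:=U^*U,\quad\Lambda_u:=I-G_u,\quad P_u:=G_u-G_u^2=\Lambda_u-\Lambda_u^2,
\]
and likewise $G_v,\Lambda_v,P_v$. Every statement about $(U,m)$ has a counterpart for $(V,n)$, obtained by passing to $D^*$. The part of $\cR$ involving $(U,m)$ equals $\hs{\Lambda_u}^2+2\norm{Um}^2+|m|^4$. Writing $\dot s_i:=-2w_is_i$, we obtain
\begin{align}
\nabla_U\cL_\gamma&=2EVS-4\gamma U\Lambda_u+4\gamma Umm^\top,&
\nabla_m\cL_\gamma&=4\gamma(G_um+|m|^2m),\label{eq:grad}\\
\partial_{w_i}\cL_\gamma&=-4w_is_iN_{ii},&
\partial^2_{w_i}\cL_\gamma&=2\dot s_i^2\norm{u_i}^2\norm{v_i}^2+(8w_i^2-4)s_iN_{ii}.\label{eq:w}
\end{align}
Half the Hessian in a direction $(\dot U,\dot V,0,0,0)$ is
\begin{equation}\label{eq:hess}
\hs{\dot USV^*+US\dot V^*}^2+2\ip{\dot US\dot V^*,E}+\gamma H_u+\gamma H_v,
\end{equation}
where $H_u:=\hs{U^*\dot U+\dot U^*U}^2-2\tr(\Lambda_u\dot U^*\dot U)+2\norm{\dot Um}^2$, and $H_v$ is analogous. We also use that, along a smooth curve through an $\eps$-stationary point,
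\begin{equation}\label{eq:curve}
(\cL_\gamma\circ\theta)''(0)\ge-\eps\big(\norm{\theta'(0)}^2+\norm{\theta''(0)}\big).
\end{equation}

The first lemma does not involve derivatives in $w$.

\begin{lemma}\label{lem:first}
Let $0\le\eps\le1$, and let $\theta$ be $\eps$-stationary for $\cL_\gamma$ with $w$ held fixed. Then $U,V,m,n=O(1)$, $|G_um|+|m|^3\lesssim\eps$, and
\begin{gather}
EVS=2\gamma U\Lambda_u+O(\eps),\qquad E^*US=2\gamma V\Lambda_v+O(\eps),\label{eq:f1}\\
NS=2\gamma P_u+O(\eps),\qquad SN=2\gamma P_v+O(\eps),\label{eq:f2}\\
N-N^\top=O(\eps/s_{\min}),\qquad SN-NS,\ \ P_u-P_v,\ \ SP_u-P_uS=O(\eps).\label{eq:f3}
\end{gather}
For all unit vectors $x\in\cH$ and $\xi\in\R^d$,
\begin{equation}\label{eq:s1}
2\gamma\,\xi^\top\Lambda_u\xi\le\norm{VS\xi}^2+4\gamma|U^*x|^2+2\gamma(m^\top\xi)^2+\eps/2 .
\end{equation}
If $\eps$ is small, then also, for every $j$,
\begin{equation}\label{eq:s2}
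|\Lambda_ue_j|^2+2(P_u)_{jj}\lesssim s_j^2+|U^*x|^2+\eps .
\end{equation}
\end{lemma}

\begin{proof}
The vectors $G_um$ and $|m|^2m$ have a nonnegative inner product, so each has norm at most $\eps/(4\gamma)$ by \eqref{eq:grad}. Thus $\norm{Umm^\top}^2\le|G_um|\,|m|^3\lesssim\eps^2$, which gives \eqref{eq:f1}. Pair the first equation of \eqref{eq:f1} with $U$. Since $\ip{M,E}\ge\hs M^2-\sqrt d\,\hs M\ge-d/4$, we get
\[
2\gamma(\tr G_u^2-\tr G_u)\le d/4+O(\eps)(\tr G_u)^{1/2}.
\]
As $\tr G_u^2\ge(\tr G_u)^2/d$, it follows that $U=O(1)$, and similarly $V=O(1)$.

Applying $U^*$ and $V^*$ to \eqref{eq:f1} gives \eqref{eq:f2}. Because $P_u$ and $P_v$ are symmetric, both $s_jN_{ij}-s_iN_{ji}$ and $s_iN_{ij}-s_jN_{ji}$ are $O(\eps)$. Their sum and difference give
\[
(s_i+s_j)(N_{ij}-N_{ji})=O(\eps),\qquad(s_i-s_j)(N_{ij}+N_{ji})=O(\eps).
\]
The first relation bounds $N-N^\top$. Since $|s_i-s_j|\le s_i+s_j$, the two together give $(s_i-s_j)N_{ij}=O(\eps)$. The rest of \eqref{eq:f3} follows from \eqref{eq:f2}.

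Inequality \eqref{eq:s1} follows from \eqref{eq:hess} with $\dot U=x\otimes\xi$ and $\dot V=0$. For small $\eps$ we have $|m|\le\frac12$. Then $m=\Lambda_um+G_um$ implies $m_j^2\le\frac12|\Lambda_ue_j|^2+O(\eps^2)$. Taking $\xi=e_j$ and using $(\Lambda_u)_{jj}=|\Lambda_ue_j|^2+(P_u)_{jj}$ proves \eqref{eq:s2}.
\end{proof}

In the next three lemmas, $\theta$ is $\eps$-stationary for $\cL_\gamma$ with $\eps>0$, and $\delta:=\sqrt\eta$ is small. Note that $\eps\le s_i\delta^2$ for every $i$, and that $|m|^2+|n|^2\lesssim\eps^{2/3}\le\delta$.

\begin{lemma}[Gram matrices are almost projections]\label{lem:proj}
We have $N,P_u,P_v=O(\delta)$. Hence each eigenvalue of $G_u$ and $G_v$ is within $O(\delta)$ of $0$ or $1$.
\end{lemma}

\begin{proof}
Let $r:=\max\{\delta,\norm N\}\lesssim1$ and $\beta:=(\delta^2r)^{1/3}\ge\delta$. It suffices to prove $N=O(\beta)$. Indeed, this gives $r^3\lesssim\delta^2r$, so $r\lesssim\delta$, and \eqref{eq:f2} then bounds $P_u$ and $P_v$. Let $J:=\{i:w_i^2\ge\delta\}$.

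\emph{Step 1: rows and columns in $J$.} Fix $i\in J$. By \eqref{eq:w}, $s_i|N_{ii}|\le\eps/|w_i|$, so $|N_{ii}|\le\delta$. Now let $j\ne i$, and assume $|N_{ij}|>\delta$, since otherwise $|N_{ij}|\le\beta$ already. With $g:=s_i-s_j$, \eqref{eq:f3} gives
\begin{equation}\label{eq:g}
|g|\lesssim\eps/|N_{ij}|\le s_i\delta .
\end{equation}
Put $\Omega:=e_ie_j^\top-e_je_i^\top$ and
\[
f(t,\tau):=\cL_\gamma(Ue^{t\Omega},Ve^{t\Omega},e^{-t\Omega}m,e^{-t\Omega}n,w+\tau e_i).
\]
The penalty is constant on this surface. With $W:=u_i\otimes v_j+u_j\otimes v_i$, the derivatives of $M$ at the origin are
\[
M_t=-gW,\quad M_\tau=\dot s_i\,u_i\otimes v_i,\quad M_{t\tau}=-\dot s_iW,\quad M_{tt}=-2g(u_i\otimes v_i-u_j\otimes v_j).
\]
Using \eqref{eq:f3} and $|g|\lesssim\delta\le r$, we deduce
\[
f_{tt}=O(|g|r),\qquad f_{t\tau}=-4\dot s_i\,(N_{ij}+O(\delta)).
\]
By \eqref{eq:w} and the bound on $s_i|N_{ii}|$,
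\[
\frac{|f_{\tau\tau}|+\eps}{\dot s_i^2}\lesssim1+\frac{\eps}{s_i^2}\big(|w_i|^{-1}+|w_i|^{-3}\big)\lesssim1+\frac\eps{s_i^2}.
\]
The last inequality is clear if $|w_i|\ge1$. Otherwise it holds because $s_i\ge e^{-1}$ and $\eps|w_i|^{-3}\le\sqrt\delta$.

By \eqref{eq:curve}, $\nabla^2f(0)$ becomes positive semidefinite after adding $O(\eps)I$. The resulting determinant is nonnegative, so
\[
N_{ij}^2\lesssim\delta^2+(|g|r+\eps)(1+\eps/s_i^2)\lesssim\delta^2+|g|r .
\]
Here we used $|g|\eps/s_i^2\lesssim\delta^3$ and $\eps^2/s_i^2\le\delta^4$. Multiply by $|N_{ij}|\le r$ and apply \eqref{eq:g} to get $|N_{ij}|^3\lesssim\delta^2r$. By \eqref{eq:f2} and \eqref{eq:f3}, all rows and columns of $N$ and $P_u$ indexed by $J$ are therefore $O(\beta)$.

\emph{Step 2: the trace of $P_u$.} If $i\notin J$, then $\dot s_i^2\le4\delta$ and $4-8w_i^2\ge2$. Thus $\partial_{w_i}^2\cL_\gamma\ge-\eps$ gives the upper bound $s_iN_{ii}\lesssim\delta$. Together with Step 1 and \eqref{eq:f2}, this shows $\tr P_u\lesssim\delta$.

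\emph{Step 3: the largest eigenvalue of $G_u$.} Suppose that $G_uz=(1+h)z$ with $|z|=1$ and $h>0$. We claim that $h\lesssim\beta$. Put $y:=(I-S)z$. Its coordinates outside $J$ satisfy $|y_{J^c}|\le\delta$, since $1-s_i\le w_i^2$. We have $P_uz=-h(1+h)z$, so \eqref{eq:f3} gives $P_uy=-h(1+h)y+O(\eps)$. By Step 1,
\[
h|y_J|\le C_1(\beta|y|+\eps)\qquad\text{for some }1\le C_1\lesssim1 .
\]
We may assume $h\ge2C_1\beta$. Then $|y_J|\le(|y|+\delta)/2$, and hence $Sz=z+O(\delta)$. Next, $P_v=P_u+O(\eps)$ implies
\[
(G_v+hI)\big(G_v-(1+h)I\big)z=-P_vz-h(1+h)z=O(\eps).
\]
Since $G_v\succeq0$ and $\eps/h\le\delta$, we get $G_vz=(1+h)z+O(\delta)$. Now $\norm D\le1$ yields
\[
z^\top Nz=z^\top G_uSG_vz-\ip{Uz,DVz}\ge(1+h)^2-(1+h)-O(\delta).
\]
On the other hand, \eqref{eq:f2} gives $z^\top Nz=z^\top NSz+O(\delta)=-2\gamma h(1+h)+O(\delta)$. Therefore $h\lesssim\delta$, proving the claim.

By Step 3, all eigenvalues of $P_u$ are at least $-O(\beta)$. With Step 2 this forces $P_u=O(\beta)$. For $j\notin J$ we have $s_j\ge e^{-1}$, so \eqref{eq:f2} shows that the remaining columns of $N$ are $O(\beta)$ too.
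\end{proof}

\begin{lemma}[Nondegenerate features]\label{lem:full}
If $G_u,G_v\succeq\frac12I$, then $\Delta_\gamma(\theta)\lesssim\eta$.
\end{lemma}

\begin{proof}
Here $\Lambda_u,\Lambda_v=O(\delta)$ and $m,n=O(\eps)$, so $\cR\lesssim\eta$. Let
\[
T:=\Pi_uD\Pi_v,\qquad D_\perp:=(I-\Pi_u)D(I-\Pi_v),\qquad t_i:=\sigma_i(T).
\]
Then $M-T=UG_u^{-1}NG_v^{-1}V^*=O(\delta)$, so \eqref{eq:ey} gives $\cL=-\sum_{i\le d}t_i^2+O(\eta)$. Applying $I-\Pi_u$ and $I-\Pi_v$ to \eqref{eq:f1} shows that
\begin{equation}\label{eq:block}
D=T+D_\perp+O(\eps/s_{\min}).
\end{equation}
As $\sigma_i(T+D_\perp)\le\max\{t_i,\norm{D_\perp}\}$, it suffices to prove $\norm{D_\perp}^2\le t_d^2+O(\eta)$. We may assume $D_\perp\ne0$.

We rotate the two ranges, as in the classical variational treatment of the SVD \citep{helmke}. Take unit vectors $x\in\ran U$, $y\in\ran V$, $a\in\cH\ominus\ran U$ and $b\in\cK\ominus\ran V$. Replace $U$ by $e^{t(a\otimes x-x\otimes a)}U$ and $V$ by $e^{t(b\otimes y-y\otimes b)}V$. This preserves $\cR$ and $\hs M$, and
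\[
M''(0)=-x\otimes M^*x-My\otimes y+2\ip{x,My}\,a\otimes b .
\]
Thus \eqref{eq:curve} gives
\[
2\ip{x,My}\ip{a,Db}\le\ip{M^*x,T^*x}+\ip{My,Ty}+O(\eps).
\]
View $M$ and $T$ as maps from $\ran V$ to $\ran U$. If $(x,y)$ is a singular pair of either map, both inner products on the right equal $\ip{x,My}\ip{x,Ty}$. If also $\ip{x,My}>0$, taking the supremum over $a,b$ gives
\begin{equation}\label{eq:swap}
\norm{D_\perp}\le\ip{x,Ty}+O(\eps)/\ip{x,My}.
\end{equation}
Let $\omega:=\sigma_d(M)\ge s_{\min}/2$. If $\omega\ge4\norm{M-T}$, use the $d$-th singular pair of $T$. Then $\ip{x,My}\ge\omega-2\norm{M-T}\ge\omega/2$, so $\norm{D_\perp}\le t_d+O(\eta)$. Otherwise use the $d$-th singular pair of $M$, which gives $\norm{D_\perp}\le\omega+\norm{M-T}+O(\eta)\lesssim\delta$. Either bound is sufficient.
\end{proof}

\begin{lemma}[Collapsed features]\label{lem:collapse}
If $G_u$ or $G_v$ has an eigenvalue below $\frac12$, then $\norm E+\sigma_d\lesssim\sqrt\delta$ and $\gamma-\frac12\lesssim\delta$.
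\end{lemma}

\begin{proof}
By symmetry, assume that $G_u$ has such an eigenvalue. Since $\dim\cH\ge d$, we can write $U=\sum_{k\le d}\sqrt{\alpha_k}\,x_k\otimes z_k$ with orthonormal systems $(x_k)$ and $(z_k)$. Let $(\alpha,x,z)$ be any of these triplets with $\alpha<\frac12$. By Lemma \ref{lem:proj}, $\alpha\lesssim\delta$ and $\norm V^2\le1+O(\delta)$. So \eqref{eq:s1} with $\xi=z$ gives $2\gamma\le1+O(\delta)$.

Next, $(P_u)_{jj}=O(s_j^2+\eps)$ for every $j$. This follows from \eqref{eq:w} and \eqref{eq:f2} if $|w_j|\ge1$, and from $s_j\ge e^{-1}$ otherwise. Since $z^\top\Lambda_ue_j=(1-\alpha)z^\top e_j$, \eqref{eq:s2} implies
\begin{equation}\label{eq:z}
|z^\top e_j|\lesssim s_j+\sqrt\alpha+\sqrt\eps .
\end{equation}

\emph{Step 1: $EV=O(\sqrt\delta)$.} Fix $i$. By \eqref{eq:f1}, the component of $Ev_i$ orthogonal to all $x_k$ is $O(\eta)$. If $\alpha_k\ge\frac12$, then $\ip{x_k,Ev_i}=z_k^\top Ne_i/\sqrt{\alpha_k}=O(\delta)$. It remains to bound $q:=|\ip{x,Ev_i}|$ for a triplet as above. By \eqref{eq:f1} and \eqref{eq:z},
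\[
s_iq\lesssim\sqrt\alpha\,|z^\top e_i|+\eps\lesssim s_i\sqrt\alpha+\alpha+\eps .
\]
This gives $q\lesssim\sqrt\delta$ when $\alpha\le s_i\delta$. Suppose instead that $\alpha>s_i\delta$, so that also $\alpha\ge\eps$. By \eqref{eq:f3}, $s_j|N_{ji}|\lesssim s_i\delta+\eps\lesssim\alpha$ for all $j$. Hence
\[
\sqrt\alpha\,q=|z^\top Ne_i|\lesssim\textstyle\sum_j(s_j+\sqrt\alpha)|N_{ji}|\lesssim\alpha+\sqrt\alpha\,\delta,
\]
and again $q\lesssim\sqrt\delta$.

\emph{Step 2: $E(I-VV^*)=O(\sqrt\delta)$.} Define $\zeta\in\R^d$ by $\zeta_j:=z^\top e_j/s_j$ if $s_j\ge\sqrt\delta$, and $\zeta_j:=0$ otherwise. By \eqref{eq:z}, $\zeta=O(1)$ and $S\zeta=z+O(\sqrt\delta)$. Therefore $US\zeta=O(\sqrt\delta)$ and $z^\top S\zeta\ge\frac12$.

Take unit vectors $a\in\cH$ and $b_0\in\cK$, and let $b:=(I-VV^*)b_0$. Then $b=O(1)$ and $|V^*b|^2\le\norm{\Lambda_vP_v}\lesssim\delta$. Apply \eqref{eq:hess} with
\[
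\dot U=\pm\sqrt\delta\,a\otimes z,\qquad\dot V=b\otimes\zeta .
\]
The first term and $H_u$ are $O(\delta)$. Also $H_v\lesssim\delta$, because $|V^*b|^2+|n|^2\lesssim\delta$ and the eigenvalues of $\Lambda_v$ are at least $-O(\delta)$. The remaining term is $\pm2\sqrt\delta\,(z^\top S\zeta)\ip{a,Eb}$. For both signs the total is at least $-O(\eps)$, so $|\ip{a,Eb}|\lesssim\sqrt\delta$.

The two steps give $E=E(I-VV^*)+(EV)V^*=O(\sqrt\delta)$. Finally,
$\sigma_d\le\norm E+\sigma_d(M)\le\norm E+\sqrt\alpha\,\norm V\lesssim\sqrt\delta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\eps>0$. Lemma \ref{lem:first} gives $\Delta_\gamma\lesssim1$, so (i) holds unless $\delta$ is small. For small $\delta$, Lemma \ref{lem:full} gives (i) or Lemma \ref{lem:collapse} gives (ii). A $0$-stationary point is $\eps$-stationary for every $\eps>0$. One alternative then holds along a sequence $\eps\to0$, and hence at $\eps=0$.

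In case (i), \eqref{eq:main} follows from $\Delta_0\le\Delta_\gamma\lesssim\min\{1,\eta\}$ and $\lambda\lesssim1$. In case (ii), $\lambda\lesssim\eta$ gives the second bound. Moreover, for every $F$ of rank at most $d$,
\[
Q_D(M)-Q_D(F)=-2\ip{F-M,E}-\hs{F-M}^2\le2d\,\norm E^2,
\]
so $\Delta_0\lesssim\sqrt\eta$. The last assertion follows from \eqref{eq:main} and Lemma \ref{lem:global}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:gd}}

(a) By symmetry, assume $\dim\cH>d$. Let $\theta$ be $\eps'$-stationary for $\cL_{\gamma,\kappa}$, with $\eps'/\kappa$ small. Weight decay does not affect derivatives in $(U,V,m,n)$, so Lemma \ref{lem:first} applies with $\eps'$. Choosing $x\perp\ran U$ in \eqref{eq:s2} and using \eqref{eq:f2}, we get
\[
s_jN_{jj}\lesssim s_j^2+\eps' .
\]
If $|w_j|\ge1$, then $\partial_{w_j}\cL_{\gamma,\kappa}=2w_j(\kappa-2s_jN_{jj})$ gives $s_jN_{jj}\ge\kappa/2-\eps'/4$, and so $\kappa\lesssim s_j^2$. If $|w_j|<1$, this last bound is immediate. Thus $\sqrt\kappa\lesssim s_{\min}$ and $|w|^2\lesssim\log(1/\kappa)$. The point $\theta$ is $\eps$-stationary for $\cL_\gamma$ with
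\[
\eps:=\eps'+2\kappa(1+|w|)\lesssim\kappa\sqrt{\log(1/\kappa)} .
\]
For small $\kappa$ we have $\eps\le1$, and Theorem \ref{thm:main} applies with $\eta\lesssim\eta_\kappa$.

(b) Let $Z:=1+d+\cL_{\gamma,\kappa}$, and let $b$ be the norm of $(U,V,m,n)$. Since $\cL\ge-d$, we have $Z\ge1+\gamma\cR+\kappa|w|^2$, and so $1+b^4+\kappa|w|^2\lesssim Z$. The loss $\cL_\gamma$ has degree four in the features, and $e^{-w_i^2}$ has bounded derivatives. Hence the first three derivatives of $Z$ have norm $\lesssim1+b^4+\kappa|w|\lesssim Z$. It follows that $\Phi=\log Z$ is nonnegative, analytic and coercive, with $\ell$-Lipschitz gradient and Hessian for some $1\le\ell\lesssim1$. Furthermore,
\begin{equation}\label{eq:log}
\nabla\cL_{\gamma,\kappa}=Z\,\nabla\Phi,\qquad\nabla^2\cL_{\gamma,\kappa}\succeq Z\,\nabla^2\Phi .
\end{equation}
By (G1) and (G2), for almost every $\theta_0$ the iterates converge to a $0$-stationary point of $\Phi$, and hence of $\cL_{\gamma,\kappa}$.

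By the proof of (a), this limit is $\eps$-stationary for $\cL_\gamma$ with $\eta\lesssim\eta_\kappa$. If $\eta_\kappa/\sigma_d^4$ is small, the conclusion of Lemma \ref{lem:collapse} is impossible, so $G_u,G_v\succeq\frac12I$. The proof of Lemma \ref{lem:full} gives $t_d^2\ge\sigma_d^2-O(\eta)$ and $M-T=O(\sqrt\eta)$. Thus $\ip{x,My}\ge t_d-\norm{M-T}>0$ for the $d$-th singular pair of $T$.

Now \eqref{eq:block} and \eqref{eq:swap} were derived with $w$ held fixed, and in the remaining variables the limit is $0$-stationary. Their error terms therefore vanish, that is, $D=T+D_\perp$ and $\norm{D_\perp}\le t_d$. So the SVD of $T$ consists of leading singular triplets of $D$.

(c) We have $Z(\theta_0)\lesssim1$. Apply (G3) to $\Phi$ with $f_0=Z(\theta_0)$ and $\epsilon=\kappa^2/C_2$, where $C_2$ is a large fixed power of $d+\gamma+\gamma^{-1}$. The output satisfies $Z\le Z(\theta_0)$. By \eqref{eq:log}, it is $\eps'$-stationary for $\cL_{\gamma,\kappa}$ with $\eps'=Z(\theta_0)\sqrt{\ell/C_2}\,\kappa$. Thus $\eps'/\kappa$ is small and the proof of (a) applies. The iteration bound is that of (G3). \qed

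\subsection{Proof of Corollary \ref{cor}}

Write $Q:=Q_{\DCE}$, so that $Q(M)=\cL(\theta)=-\sum_{i\le d}\sigma_i^{\star2}+\mathcal A+\Delta_0$. For unit vectors $a,b$, let $t:=\ip{a,(\DCE-M)b}$. Then \eqref{eq:ey} gives
\[
Q(M)-t^2=Q(M+t\,a\otimes b)\ge-\textstyle\sum_{i\le d+1}\sigma_i^{\star2}.
\]
Hence $\norm{\DCE-M}^2\le\sigma_{d+1}^{\star2}+\mathcal A+\Delta_0$, an operator version of an inequality of \citet{gu}. The left side of \eqref{eq:prob} equals $|\ip{\mathbf 1_A,(\DCE-M)\mathbf 1_B}|/\PP[X\in A]$. Both versions of \eqref{eq:prob} now follow from \eqref{eq:main}.

In the compact case we move along the normal ray at $D_d$, a standard device for sets of positive reach \citep{federer}. Let $q:=\sigma^\star_{d+1}/\sigma^\star_d$, with $q:=0$ if $\sigma_{d+1}^\star=0$. If $|t|q\le1$, the operator $D_d+t(\DCE-D_d)$ has leading singular values $\sigma_1^\star,\dots,\sigma_d^\star$. For $F$ of rank at most $d$, \eqref{eq:ey} then reads $\hs{F-D_d}^2\ge2t\ip{F,\DCE-D_d}$. Consequently
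\[
(1-q)\hs{F-D_d}^2\le Q(F)+\textstyle\sum_{i\le d}\sigma_i^{\star2}\le(1+q)\hs{F-D_d}^2 .
\]
Let $\Pi_\cH,\Pi_\cK$ be the projections onto $\cH,\cK$. The upper bound with $F=\Pi_\cH D_d\Pi_\cK$ gives
\[
\mathcal A\le2\hs{(I-\Pi_\cH)D_d}^2+2\hs{D_d(I-\Pi_\cK)}^2,
\]
which is the stated estimate. The lower bound with $F=M$ gives $(1-q)\hs{M-D_d}^2\le\mathcal A+\Delta_0$. Finally, $U_\theta SV_\theta^*-M=O(|m|+|n|)$, and the last four entries of $\mathcal E_\theta$ are at most $\sqrt\cR\le\sqrt{\Delta_\gamma/\gamma}$. We conclude by \eqref{eq:main}. \qed

\subsection{Proof of Proposition \ref{prop}}

Let $(X_k,Y_k)$ be finitely many independent pairs of uniform signs with prescribed correlations in $[0,1]$. Let $\cH$ and $\cK$ be the spans of the $X_k$ and of the $Y_k$. In suitable orthonormal bases, this realizes any symmetric matrix $0\preceq D\preceq I$. All points written out below have $m=n=0$.

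(a) Take $D=\diag(\frac12,s)$, $u=v=e_2$ and $s_1=s$. Then $\cR=0$ and $E=-\frac12e_1\otimes e_1$, so the gradient vanishes. The Hessian of $\cR$ is positive semidefinite at this point. In any direction, with $a=e_1^\top\dot u$ and $b=e_1^\top\dot v$, the Hessian of $\cL$ is at least
\[
2s^2(a^2+b^2)-2sab\ge-s(1-2s)(a^2+b^2).
\]
Finally, $\eta=1-2s$ and $\Delta_0=\frac14-s^2\ge\eta/4$.

(b) Take $D=0$, $u=0$, $\norm v=1$ and $w=0$, so that $\cL_\gamma=\Delta_\gamma=\gamma$. On all of $\Theta$ we have $\cL_\gamma-\gamma\ge\norm u^2(s_1^2\norm v^2-2\gamma)$. Near the chosen point, the right side is nonnegative if $\gamma<\frac12$, and is of third order if $\gamma=\frac12$.

(c) In this part, implied constants may depend on $\gamma$ and $s$. Fix $s>0$ with $2\gamma<s^2<1$, and take $S=sI$. Let $z=(1,1,1)^\top/\sqrt3$ and $\Pi=I-zz^\top$. For $\alpha\ge0$ near zero, put $\varrho=\sqrt{\alpha(1-\alpha)}$ and define $h\ge0$ by $2h(1+h)=\varrho^2$. Set
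\begin{gather*}
U=\sqrt{1+h}\,\Pi+\sqrt\alpha\,zz^\top,\qquad V=\sqrt{1+h}\,\Pi+\sqrt{1-\alpha}\,zz^\top,\\
D=\big(s(1+h)+2\gamma h/s\big)\Pi+(s-2\gamma/s)\varrho\,zz^\top .
\end{gather*}
Then $0\preceq D\preceq I$ and $E=(2\gamma/s)(\varrho\,zz^\top-h\Pi)$. Substitution gives $sEV=2\gamma U\Lambda_u$ and $sE^*U=2\gamma V\Lambda_v$. Also $N=(2\gamma/s)\varrho^2(zz^\top-\Pi/2)$ has zero diagonal. The point is therefore critical, and
\[
\norm E\asymp\sigma_3\asymp\sqrt\alpha,\qquad\Delta_0=\hs E^2\asymp\alpha,\qquad\Delta_\gamma\to\gamma\quad\text{as }\alpha\to0 .
\]
It remains to show that the Hessian is at least $-O(\alpha^2)I$. Its $(m,n)$ block is positive semidefinite and decoupled from the rest, so we discard it.

At $\alpha=0$ we have $E=0$, $U=\Pi$ and $V=I$. Let $\dot S=\diag(\dot s_i\dot w_i)$, and note that $\dot s_i\ne0$. Half the Hessian is
\[
\hs{\Pi(s\dot U+s\dot V^\top+\dot S)}^2+s^2|\Pi\dot U^\top z|^2+(s^2-2\gamma)(z^\top\dot Uz)^2+\gamma\hs{\Pi(\dot U+\dot U^\top)\Pi}^2+\gamma\hs{\dot V+\dot V^\top}^2 .
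\]
It vanishes exactly when $\dot V=\Omega$ is skew-symmetric, $\dot U=\Pi(\Omega-\dot S/s)$ and $\Pi\dot S\Pi=0$. Testing the last equation on $e_i-e_j$ gives $\dot S_{ii}+\dot S_{jj}=0$ for all $i\ne j$, so $\dot S=0$. The kernel is thus $\mathcal N_0$, where
\[
\mathcal N_\alpha:=\{(U\Omega,V\Omega,0):\Omega^\top=-\Omega\}.
\]
These three-dimensional spaces vary continuously with $\alpha$. Hence, for $\alpha$ near zero, the Hessian is bounded below on $\mathcal N_\alpha^\perp$ by a fixed positive constant.

Along the curve $(Ue^{t\Omega},Ve^{t\Omega},w)$, the gradients in $U$ and $V$ remain zero, and $N$ becomes $e^{-t\Omega}Ne^{t\Omega}$. Since $N=O(\alpha)$, differentiating \eqref{eq:w} shows that the Hessian maps each $k\in\mathcal N_\alpha$ to a vector of norm $O(\alpha\norm k)$ with only $w$ components. This vector lies in $\mathcal N_\alpha^\perp$. Completing the square gives the lower bound $-O(\alpha^2)I$, so we may take $\eps\asymp\alpha^2$.

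(d) Take $D=\frac12$. On $\{uv=0\}$ we have $\cL_{\gamma,\kappa}\ge\gamma$. At $u=1$, $v=-1$ the value is $s_1^2+s_1+\kappa\log(1/s_1)$, which is below $\gamma$ for a suitable $s_1$ and all sufficiently small $\kappa$. By coercivity, $\cL_{\gamma,\kappa}$ has a local minimum in the open set $\{uv<0\}$. There $\cL\ge0$, so $\Delta_0\ge\frac14$. \qed

\end{document}
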